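# COUNTING THE SINGULAR POINTS OF ONE-PARAMETRIC SCHEMES FOR AFFINE COMPLEMENTARITY CONSTRAINTS: WORST CASE, MEAN VALUES AND DEAD ENDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Four parametric schemes for mathematical programs with complementarity constraints are known to violate the linear independence constraint qualification, generically, only on a discrete set. We ask how large this set is when the constraints are $m$ affine complementarity pairs in $n$ variables, $m\le n<2m$, and the parameter takes all positive values. For $n=m$, the path of the componentwise smoothing generically has at most $m2^{m-1}$ turning points, and this bound is attained. For standard Gaussian data, their mean number is bounded independently of $m$. More generally, for such data and fixed $n-m$, the mean number of singular points of this scheme has exact order $m^{n-m}$. It is exponential in $m$ for the aggregated smoothing and for the regularizations of Scholtes and of Lin and Fukushima. For the first two of these, so is the mean number of dead ends, where the feasible set locally disappears.

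**KEYWORDS:** complementarity constraints, smoothing scheme, regularization scheme, turning point, average-case analysis.

**MSC:** 90C33, 90C31, 60D05.

**RESUMEN**

Se cuentan los puntos singulares de cuatro esquemas paramétricos para $m$ pares afines de complementariedad en $n$ variables, $m\le n<2m$, sobre todos los valores positivos del parámetro. Si $n=m$, la suavización por componentes tiene genéricamente a lo sumo $m2^{m-1}$ puntos de retorno, y la cota se alcanza. Para datos gaussianos estándar y $n-m$ fijo, su número medio de puntos singulares es de orden $m^{n-m}$, mientras que en los otros tres esquemas es exponencial.

**PALABRAS CLAVE:** restricciones de complementariedad, suavización, regularización, punto de retorno, análisis en media.

## 1. INTRODUCTION

We consider mathematical programs with complementarity constraints (MPCC) of the form

$$\min f(x)\quad\text{s.t.}\quad x\in\mathcal M=\{x\in\mathbb R^n\mid r_i(x),s_i(x)\ge0,\ r_i(x)s_i(x)=0,\ i=1,\dots,m\},\tag{1.1}$$

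where $r_i,s_i$ are affine and there are no further constraints. A parametric scheme replaces $\mathcal M$ by a set depending on $\tau>0$ and follows solutions while $\tau$ decreases. We study the componentwise smoothing $\mathcal Q_\tau$, the aggregated smoothing $\mathcal P_\tau$, and the regularizations $\mathcal R^{S}_\tau$ of Scholtes [16] and $\mathcal R^{LF}_\tau$ of Lin and Fukushima [13]. Their feasible sets are

$$\begin{aligned}
\mathcal M^{Q}_\tau&=\{x\mid r(x),s(x)\ge0,\ r_i(x)s_i(x)=\tau\ \ \forall i\},\\
\mathcal M^{P}_\tau&=\{x\mid r(x),s(x)\ge0,\ r(x)^Ts(x)=\tau\},\\
\mathcal M^{S}_\tau&=\{x\mid r(x),s(x)\ge0,\ r_i(x)s_i(x)\le\tau\ \ \forall i\},\\
\mathcal M^{LF}_\tau&=\{x\mid r_i(x)s_i(x)\le\tau^2\le(r_i(x)+\tau)(s_i(x)+\tau)\ \ \forall i\}.
\end{aligned}$$

Bouza and Quintana [4], extending [3], show that these four schemes are generically regular in the sense of Jongen, Jonker and Twilt [9]. The central step is that the set $\mathcal M_0^Y$ of pairs $(x,\tau)$ at which the linear independence constraint qualification (LICQ) fails is generically discrete. This conclusion is the same for all four schemes, so it does not distinguish them. We ask **how many points $\mathcal M_0^Y$ has**. We also count the *dead ends*, where the feasible set locally disappears as $\tau$ decreases. These are the classical obstruction to path-following with jumps [8].

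We assume $m\le n<2m$. For generic data, $\mathcal M$ is empty if $n<m$, and LICQ never fails if $n\ge2m$. Counting over all $\tau>0$, we obtain the following results.

1. Generically, $|\mathcal M_0^Q|\le2^{m-1}\binom m{n-m+1}$. The bound is attained for $n=m$ and has the right order for every fixed $n-m$ (Theorems 3.1 and 5.1).
2. For Gaussian data and fixed $n-m$, the mean of $|\mathcal M_0^Q|$ has exact order $m^{n-m}$. For the other three schemes it is exponential in $m$ (Theorems 3.2 and 4.1).
3. In the same setting, $\mathcal P_\tau$ and $\mathcal R^S_\tau$ have exponentially many dead ends on average (Theorems 4.2 and 4.3).
4. For Gaussian data and $n/m\to\beta\in[1.78,2)$, with probability tending to one, (1.1) is feasible and $\mathcal M_0^Q$ is empty, while $\mathcal M_0^P$ and $\mathcal M_0^S$ are exponentially large (Theorem 4.4).

To our knowledge, these numbers have not been studied. The recent analyses of Lämmel and Shikhman [11, 12] concern stationary points of regularizations near a given limit point and for small $\tau$. For $r(x)=x$ and $s(x)=Mx+q$, there are classical conditions excluding the points that we count. The central path $\mathcal Q_\tau$ has no singular point if $M$ is a $P_0$-matrix [10], and $\mathcal P_\tau$ has no dead end if $M$ is row sufficient [5].

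The closest quantitative works deal with other objects. Megiddo [14] computes the mean number of complementary cones met by a ray, and [6, 7] bound the total curvature of the central path of linear programming. Combining a multihomogeneous Bézout bound with an average over sign changes, as in Section 3, is an idea of Dedieu, Malajovich and Shub [6]. Counting critical points by Rice formulas is standard for random landscapes, see [1].

Section 2 collects definitions and tools. Section 3 treats generic data and Section 4 Gaussian data. Section 5 gives extremal examples, and Section 6 concludes. The longest proof is in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm and

$$d=n-m+1\in\{1,\dots,m\},\qquad k=m-d=2m-n-1.$$

A vector or matrix is called *Gaussian* if its entries are independent and standard normal.

## 2. PRELIMINARIES

### 2.1. Singular points

Write $z(x)=(r_1(x),s_1(x),\dots,r_m(x),s_m(x))=Bx+b$. The matrix $(B,b)\in\mathbb R^{2m\times(n+1)}$ is the *data*. Vectors $y\in\mathbb R^{2m}$ are split into pairs $y_i=(y_{i1},y_{i2})$.

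**Definition 2.1.** *Let $Y\in\{Q,P,S,LF\}$, $\bar\tau>0$ and $\bar x\in\mathcal M^Y_{\bar\tau}$. The pair $(\bar x,\bar\tau)$ is a singular point if the $x$-gradients of the active constraints are linearly dependent. The set of singular points is $\mathcal M_0^Y$. The pair is a dead end if some neighborhood of $\bar x$ misses $\mathcal M^Y_\tau$ for all $\tau<\bar\tau$.*

By the implicit function theorem, every dead end is singular. In [4] the parameter is restricted to $(0,1]$. We allow all $\tau>0$, which makes the counts invariant under multiplication of the data by a positive number.

Suppose that $(B,b)$ has rank $n+1$. Let $W$ be its column space, and define the linear form $\ell$ on $W$ by $\ell(Bx+x_0b)=x_0$. Let $X\subset\mathbb R^{2m}\setminus\{0\}$ be a smooth $m$-dimensional manifold. We call $(x,t)$, $t>0$, a *tangency with $X$* if $z(x)\in tX$ and $B^Tw=0$ for some nonzero normal vector $w$ of $tX$ at $z(x)$.

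**Lemma 2.1.**

*(a) For Gaussian data, $W$ and $\ell$ have, up to a positive factor in $\ell$, the same joint law as $\ker A^T$ and $y\mapsto g^Ty$, where $(A,g)\in\mathbb R^{2m\times(k+1)}$ is Gaussian.*

*(b) For almost all data, $W$ is transversal to $X$, and all critical points of $\ell$ on $X\cap W$ are nondegenerate and have $\ell\neq0$.*

*(c) The map $(x,t)\mapsto y=z(x)/t$ is a bijection from $\{(x,t)\mid t>0,\ z(x)\in tX\}$ onto $\{y\in X\cap W\mid\ell(y)>0\}$. If $W$ is transversal to $X$ at $y$, then $(x,t)$ is a tangency if and only if $y$ is critical for $\ell$ on $X\cap W$.*

**Proof:** (a) Both laws are invariant under the orthogonal group, which acts transitively on such pairs.

(c) The inverse map is determined by $t=1/\ell(y)$. The equation $B^Tw=0$ says that $w$, as a linear form on $W$, is a multiple of $\ell$. For a nonzero normal vector this multiple is nonzero, by transversality. This is the Lagrange condition.

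(b) Since $0\notin X$, the maps $(y,A)\mapsto A^Ty$ and $(y,A,g)\mapsto(A^Ty,g^Ty)$, $y\in X$, are submersions. By the parameterized Sard lemma, $W$ and $\ker\ell$ are almost surely transversal to $X$. The second property excludes critical points with $\ell=0$. Finally, almost every linear form is a Morse function on $X\cap W$. □

We shall use the curves

$$\mathcal C=\{(e^u,e^{-u})\mid u\in\mathbb R\},\qquad\mathcal C'=\mathcal C-(1,1),$$

both parametrized by $u$. The singular points of $\mathcal Q_\tau$ are exactly the tangencies with $\mathcal C^m$, where $\tau=t^2=\ell^{-2}$. For $n=m$ and almost all data, the feasible pairs $(x,\tau)$ therefore form a smooth curve, and the singular points are its quadratic turning points.

### 2.2. Counting tools

We need three known results.

**Theorem 2.1.** (Two-homogeneous Bézout bound, cf. [15]) *Consider $N_1+N_2$ polynomial equations in $(y,w)\in\mathbb C^{N_1}\times\mathbb C^{N_2}$, the $j$-th of degree at most $a_j$ in $y$ and $b_j$ in $w$. The number of nonsingular solutions is at most the coefficient of $\lambda_1^{N_1}\lambda_2^{N_2}$ in $\prod_j(a_j\lambda_1+b_j\lambda_2)$.*

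**Theorem 2.2.** (Rice formula, cf. [2, Theorem 6.2]) *Let $U\subset\mathbb R^N$ be open and let $Z:U\to\mathbb R^N$ be a jointly normal random field with $C^1$ paths. Assume that each $Z(v)$ has a density $\varphi_v$ and that almost surely all zeros of $Z$ are nonsingular. Then the mean number of zeros is*
$$\int_U\mathbb E\big[|\det Z'(v)|\ \big|\ Z(v)=0\big]\,\varphi_v(0)\,dv.$$

**Theorem 2.3.** (cf. [17]) *If $g,g_1,\dots,g_N\in\mathbb R^j$ are independent and Gaussian, then $g$ lies in the convex cone generated by $g_1,\dots,g_N$ with probability $2^{-N}\sum_{i\ge j}\binom Ni$.*

For a vector $x$ put $\Lambda_x=(1+\|x\|^2)^{1/2}$ and $S_x=(I-xx^T/\Lambda_x^2)^{1/2}$. Then $S_xx=x/\Lambda_x$ and $\det S_x=1/\Lambda_x$.

**Lemma 2.2.** *Let $(G,g)$ be a Gaussian matrix with last column $g$.*

*(a) For fixed $x$, there are independent Gaussian $\zeta$ and $\Gamma$ with*
$$Gx+g=\Lambda_x\zeta,\qquad G=(\Gamma+\zeta x^T)S_x.$$

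*(b) Let $G$ be $n\times n$, let $x$ solve $Gx+g=0$, and write $G=\tilde\Gamma S_x$. Then $x$ and $\tilde\Gamma$ are independent. The law of $\tilde\Gamma$ is the Gaussian law weighted by $|\det|/D_n$, where $D_n=\mathbb E|\det G|$. The density of $x$ is $\omega(x)=(2\pi)^{-n/2}D_n\Lambda_x^{-n-1}$, and for fixed $K>0$,*
$$\int_{\|x\|\le K}\omega(x)\,dx\ge\exp\Big(-\frac n{2K^2}-o(n)\Big).\tag{2.1}$$

**Proof:** (a) Each row of $G$ has covariance $x/\Lambda_x$ with the corresponding entry of $\zeta$. The residual of the regression on that entry has covariance matrix $S_x^2$.

(b) Change variables by $g=-Gx$, with Jacobian $|\det G|$, and apply (a) with $\zeta=0$. The angle $\phi=\arctan\|x\|$ has density proportional to $\sin^{n-1}\phi$ on $(0,\pi/2)$. So the integral in (2.1) is $(1+K^{-2})^{-n/2}e^{o(n)}$. □

For $\epsilon>0$, let $\mathsf L_\epsilon$ be the measure on $\mathcal C$ or $\mathcal C'$ with density $\epsilon(2\pi)^{-1/2}e^{-\epsilon^2\|y\|^2/2}$ with respect to arc length. Put $h(\epsilon)=\mathsf L_\epsilon(\mathcal C)$, and let $\gamma$ be a standard normal variable.

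**Lemma 2.3.**

*(a) $h(\epsilon)\le e^{-\epsilon/9}$ for all $\epsilon>0$.*

*(b) On both curves, $\mathsf L_\epsilon(|u|>2,\ \|y\|\ge R)\ge e^{-\epsilon^2/2}\Pr(|\gamma|\ge R\epsilon)$ for $R\ge8$. In particular, $\mathsf L_\epsilon(|u|>2)\ge1-7\epsilon$.*

**Proof:** (a) With $v=e^u-e^{-u}$ we have $\|y\|^2=v^2+2$, and the arc element is $\sqrt{(v^2+2)/(v^2+4)}\,dv$. The square root is at most $1$, and at most $7/8$ for $|v|\le2$. Hence
$$h(\epsilon)\le e^{-\epsilon^2}\big(1-\tfrac18\Pr(|\gamma|\le2\epsilon)\big).$$
For $\epsilon\le1$, concavity gives $\Pr(|\gamma|\le2\epsilon)\ge0.95\epsilon$. For $\epsilon\ge1$, the first factor suffices.

(b) Consider the two arcs on which one coordinate $v$ is at least $R$. There $|u|>2$, $\|y\|^2\le v^2+1$, and the arc element is at least $dv$. For the last claim take $R=8$. □

## 3. SINGULAR POINTS FOR GENERIC DATA

Let $\mathcal D$ be the group of diagonal sign matrices of order $2m$ for which the product of the two signs of a pair is the same for all pairs. It has $2^{m+1}$ elements.

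**Theorem 3.1.** *For almost all data,*
$$\sum_{D\in\mathcal D}|\mathcal M_0^Q(DB,Db)|\le2^{m-1}\binom md.\tag{3.1}$$
*In particular, $|\mathcal M_0^Q|\le2^{m-1}\binom md$.*

**Proof:** Let $D\in\mathcal D$ have common product $\sigma$. By Lemma 2.1, the singular points for $(DB,Db)$ correspond to the critical points $y$ of $\ell$ on $D\mathcal C^m\cap W$ with $\ell(y)>0$. Let $w_0$ be a vector representing $\ell$. For each such $y$ there is a unique $w\in w_0+W^\perp$ with
$$y_{i1}y_{i2}=\sigma,\qquad w_{i1}y_{i1}-w_{i2}y_{i2}=0,\qquad i=1,\dots,m.\tag{3.2}$$

This solution is nonsingular in the unknowns $(y,w)\in W\times(w_0+W^\perp)$. Indeed, let $(\dot y,\dot w)$ be in the kernel of the Jacobian. The first equations make $\dot y$ tangent to $D\mathcal C^m\cap W$. The second ones put it in the kernel of the Hessian of $\ell$ on this manifold, so $\dot y=0$. Then $\dot w\in W^\perp$ is normal to $D\mathcal C^m$, and $\dot w=0$ by transversality.

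Each critical point yields two nonsingular complex solutions of the system (3.2) with right-hand side $1$. They are $(\pm y,w)$ if $\sigma=1$, and $(\pm\sqrt{-1}\,y,w)$ if $\sigma=-1$. All these solutions are distinct, because the manifolds $D\mathcal C^m$ are disjoint and $\ell(y)>0$.

Since $\dim W=m+d$ and $\dim W^\perp=m-d$, Theorem 2.1 bounds their number by the coefficient of $\lambda_1^{m+d}\lambda_2^{m-d}$ in $(2\lambda_1)^m(\lambda_1+\lambda_2)^m$. This coefficient is $2^m\binom md$. □

**Theorem 3.2.** *Let the data have a density that is invariant under changing the sign of any row of $(B,b)$. Then*
$$\mathbb E|\mathcal M_0^Q|\le\frac14\binom md,\qquad\mathbb E|\mathcal M_0^P|,\ \mathbb E|\mathcal M_0^S|\ \ge\ 2^{n-2m}\binom{2m}n-\binom m{n-m}.$$

**Proof:** For the first bound, take expectations in (3.1).

Any $n$ components of $z$ almost surely vanish at a unique point, where the other components are nonzero. By sign invariance, this point is a vertex of $\{x\mid z(x)\ge0\}$ with probability $2^{n-2m}$. Exactly $\binom m{n-m}2^{2m-n}$ choices of the components meet every pair. A vertex arising from any other choice has $r^Ts>0$. It is singular for $\mathcal P_\tau$ at $\tau=r^Ts$, and for $\mathcal R^S_\tau$ at $\tau=\max_ir_is_i$, because more than $n$ constraints are active. □

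For fixed $d$, the first bound is polynomial in $m$ and the second has order $2^m/\sqrt m$. The proof also shows that the mean number of vertices lying in $\mathcal M$ is $\binom m{n-m}$.

## 4. SINGULAR POINTS AND DEAD ENDS FOR GAUSSIAN DATA

In this section $(B,b)$ is Gaussian.

### 4.1. Cases $\mathcal Q_\tau$ and $\mathcal R_\tau^{LF}$

The Bézout bound also counts non-real solutions. For Gaussian data and fixed $d$, it loses a factor of order $m$.

**Theorem 4.1.**

*(a) There is an absolute constant $C$ such that, for all $m\le n<2m$,*
$$\mathbb E|\mathcal M_0^Q|\le C\,2^{m-n}\binom m{n-m}.$$

*(b) For each fixed $n-m$ there is $c>0$ such that, for all large $m$,*
$$\mathbb E|\mathcal M_0^Q|\ge c\,m^{n-m},\qquad\mathbb E|\mathcal M_0^{LF}|\ge c\,2^m\,m^{n-m}.$$

**Proof:** See Appendix A. □

Thus, for $n=m$, the mean number of turning points of the whole path, over all its components, is bounded independently of the dimension.

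### 4.2. Case $\mathcal P_\tau$

The vertices used in Theorem 3.2 need not obstruct continuation. The next two results count points that do.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for each fixed $n-m$ and all large $m$, the mean number of dead ends of $\mathcal P_\tau$ is at least $e^{cm}$.*

**Proof:** A local minimizer of $r^Ts$ on $\{x\mid z(x)\ge0\}$ with positive value gives a dead end. We count such minimizers among the vertices.

Fix a small $\alpha>0$, and put $a=\lfloor\alpha m\rfloor$ and $l=m-2a-d+1$. Choose a set $\mathcal A$ of rows containing no row of $a$ pairs, both rows of $a+d-1$ pairs, and one row of each of the other $l$ pairs. Then $|\mathcal A|=n$, and the number of choices is
$$\frac{m!\,2^l}{a!\,(a+d-1)!\,l!}.\tag{4.1}$$
Let $\mathcal F$ be the complement of $\mathcal A$, and let $x$ solve $z_{\mathcal A}(x)=0$. By Lemma 2.2,
$$B_{\mathcal A}=\tilde\Gamma S_x,\qquad z_{\mathcal F}(x)=\Lambda_x\zeta_{\mathcal F},\qquad B_{\mathcal F}=(\Gamma+\zeta_{\mathcal F}x^T)S_x,$$
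where $x,\tilde\Gamma,\zeta_{\mathcal F},\Gamma$ are independent.

Put $\zeta_{\mathcal A}=0$, and obtain $\zeta^*$ from $\zeta$ by exchanging the two entries of every pair. The gradient of $r^Ts$ at $x$ is
$$\Lambda_xB^T\zeta^*=\Lambda_xB_{\mathcal A}^T\big(\zeta^*_{\mathcal A}+\tilde\Gamma^{-T}v\big),\qquad v=\Gamma^T\zeta^*_{\mathcal F}+(\zeta_{\mathcal F}^T\zeta^*_{\mathcal F})\,x.$$
So $x$ gives a dead end whenever
$$\zeta_{\mathcal F}>0\quad\text{and}\quad\zeta^*_{\mathcal A}+\tilde\Gamma^{-T}v>0.\tag{4.2}$$

The vector $\zeta^*_{\mathcal F}$ is supported on the $a$ pairs that miss $\mathcal A$. Hence $R^2=\|\zeta^*_{\mathcal F}\|^2$ is chi-square with $2a$ degrees of freedom. Moreover,
$$\|v\|\le R\|g\|+R^2\|x\|,$$
where $g=\Gamma^T\zeta^*_{\mathcal F}/R$ is Gaussian and independent of $x$ and $\zeta$.

The law of $\tilde\Gamma$ is orthogonally invariant on both sides. Also, $\|\tilde\Gamma^{-T}e_1\|^{-1}$ is the distance from the first column to the span of the others. This distance is half-normal under the Gaussian law, and weighting by $|\det|$ gives it the density $te^{-t^2/2}$. We may therefore write
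$$\tilde\Gamma^{-T}v=\frac{\|v\|}{\chi}\,\frac{\xi}{\|\xi\|},$$
where $\xi\in\mathbb R^{\mathcal A}$ is Gaussian, $\Pr(\chi>t)=e^{-t^2/2}$, and $\xi,\chi,(x,\zeta,\Gamma)$ are independent.

Condition on $\zeta_{\mathcal F}>0$, which has probability $2^{-l-2a}$. Put $\delta=2\pi\alpha$ and $\theta=1.1\,\delta$. The following events are then independent.

1. $\|x\|\le1/\alpha$ and $\|g\|^2\le n$. By (2.1), the probability is at least $e^{-\alpha^2m/2-o(m)}$.
2. $R^2\le2a\delta^2$. The probability is at least $e^{-a\delta^2}(a\delta^2)^a/a!$.
3. $\chi^2\ge2a$. The probability is $e^{-a}$.
4. $\xi_j>0$ for the rows of pairs contained in $\mathcal A$, $\ \zeta_j^*+\theta\xi_j>0$ for the other $l$ rows of $\mathcal A$, and $\|\xi\|\ge0.95\sqrt n$.

Without its last condition, event 4 has probability $4^{-(a+d-1)}(1-\pi^{-1}\arctan\theta)^l$. That condition fails with probability at most $e^{-c_0n}$, with $c_0>0$ absolute. For small $\alpha$, it therefore changes the probability only by a factor $1-o(1)$.

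Events 1–3 give $\|v\|/\chi\le\delta\sqrt n\,(1+9\sqrt\alpha)$. For small $\alpha$, the four events thus imply $\|v\|/(\chi\|\xi\|)\le\theta$, and (4.2) holds.

Different sets $\mathcal A$ almost surely give different points. Multiply the probabilities by (4.1) and use Stirling's formula. The logarithm of the mean number of dead ends, divided by $m$, is at least
$$2\alpha\log\frac e\alpha-4\alpha\log2+2\alpha\log\delta-\frac\theta\pi-O(\alpha^2)-o(1)=2\alpha\Big(\log\frac\pi2-0.1\Big)-O(\alpha^2)-o(1).$$
Since $\log(\pi/2)>0.45$, a small absolute $\alpha$ proves the theorem. □

### 4.3. Case $\mathcal R^S_\tau$

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, for each fixed $n-m$ and all large $m$, the mean number of dead ends of $\mathcal R^S_\tau$ is at least $e^{cm}$.*

**Proof:** Split the planar set $\{r,s\ge0,\ rs\le1\}$ into its interior, the two open half-axes, $\mathcal C$ and the origin. Let $X$ be a product of $m$ such pieces with first factor $\mathcal C$ and codimension $n+1$. At $y\in X$, let $N$ be the $2m\times(n+1)$ matrix of outer unit normals of the active constraints. Its columns are orthonormal. Put $p=N^Ty$. The entries of $p$ lie in $(0,\sqrt2]$ for the factors $\mathcal C$, and vanish otherwise.

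Suppose that $z(x)=ty$ with $t>0$, and that the rows of $N^TB$ positively span $\mathbb R^n$. Then $x$ is isolated in $\mathcal M^S_{t^2}$. The sets $\mathcal M_\tau^S$ are nested, and $x$ does not belong to them for $\tau<t^2$. So $(x,t^2)$ is a dead end. Let $E_X$ be the mean number of these points. Different products $X$ give different dead ends.

For fixed $B$, apply the area formula to $(x,t,y)\mapsto b=ty-Bx$, whose Jacobian is $t^{\dim X}|\det(N^TB,p)|$. Then average over $B$, using Lemma 2.2(a) and the substitutions $ty=\Lambda_x\zeta$, $t=\Lambda_x\epsilon$. This gives
$$E_X=\int_{\mathbb R^n}\Lambda_x^{-n-1}\int_0^\infty\int_{\epsilon X}\varphi(\zeta)\,\mathbb E\,F(G+\epsilon px^T)\,d\zeta\,d\epsilon\,dx.\tag{4.3}$$
Here $\varphi$ is the Gaussian density on $\mathbb R^{2m}$, $p$ is evaluated at $\zeta/\epsilon$, and $G$ is a Gaussian $(n+1)\times n$ matrix. The function $F(G)$ equals $|\det(G,p)|$ if the rows of $G$ positively span $\mathbb R^n$, and zero otherwise.

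Since $F(-G)=F(G)$, symmetrizing the shifted density yields
$$\mathbb EF(G+\epsilon px^T)\ge e^{-\epsilon^2\|p\|^2\|x\|^2/2}\,\mathbb EF(G).$$
Almost surely, exactly two of the $2^{n+1}$ sign changes of the rows of $G$ make them positively spanning. For these two, $|\det(G,p)|=\sum_jp_j|\det G_{(j)}|$, where $G_{(j)}$ omits row $j$. Hence $\mathbb EF(G)\ge2^{-n}D_np_1$.

Fix a small $\alpha>0$ and restrict (4.3) to $\|x\|^2\le1/\alpha$ and $\alpha\le\epsilon\le2\alpha$. By (2.1) and $\|p\|^2\le2m$,
$$E_X\ge e^{-5\alpha m-o(m)}\int_\alpha^{2\alpha}\Big(\frac\pi2\Big)^{(n+1)/2}\int_{\epsilon X}p_1\,\varphi(\zeta)\,d\zeta\,d\epsilon.$$

The inner integral factors over the pairs. Assign one factor $\sqrt{\pi/2}$ to each active constraint. The first pair contributes at least a positive constant depending on $\alpha$. The other pairs contribute as follows.

| Piece | Contribution |
|---|---|
| origin | $1/4$ |
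| both half-axes together | $1/2$ |
| $\mathcal C$ | $h(\epsilon)/2\ge1/2-7\alpha$ |
| interior | at least $I(\alpha)$ |

Here $I(\alpha)$ is the Gaussian measure of $\{r,s>0,\ rs<\alpha^2\}$. The part of this set in the unit square already gives $I(\alpha)\ge\alpha^2\log(1/\alpha)/(\pi e)$.

Sum over all $X$ with $a=\lfloor\alpha m\rfloor$ interior factors and $a+d$ factors equal to the origin. These products have codimension $m+d=n+1$. We obtain
$$\sum_XE_X\ge e^{-5\alpha m-o(m)}\,\frac{(m-1)!}{a!\,(a+d)!\,(m-1-2a-d)!}\;I(\alpha)^a\,4^{-a-d}\,(1-7\alpha)^m.$$
The logarithm of the right-hand side, divided by $m$, is at least $\alpha\log(I(\alpha)/\alpha^2)-C\alpha-o(1)$, with $C$ absolute. Since $I(\alpha)/\alpha^2\to\infty$ as $\alpha\to0$, the claim follows. □

### 4.4. A separation with high probability

**Theorem 4.4.** *Let $m\to\infty$ and $n/m\to\beta\in[1.78,2)$. With probability tending to one,*
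$$\mathcal M\ne\emptyset,\qquad\mathcal M_0^Q=\emptyset,\qquad|\mathcal M_0^P|,\ |\mathcal M_0^S|\ge2^{2m-n-5}.$$

**Proof:** The binary entropy of $0.78$ is smaller than $0.77$. So the bound of Theorem 4.1(a) tends to zero, which proves the second claim.

By orthogonal invariance, $z(\mathbb R^n)$ has, up to a positive dilation, the law of $\{z\mid Gz=g\}$, where $(G,g)$ is Gaussian with $2m-n$ rows. Theorem 2.3, applied to the $m$ columns belonging to $r$, proves the first claim.

For the third, put $j=2m-n-2$ and reserve $L=\lfloor\sqrt m\rfloor$ pairs of columns. At least $6j$ columns remain when $m$ is large. For one reserved pair, project $g$ and the unreserved columns onto the $j$-dimensional orthogonal complement of its two columns. Call $j$ unreserved columns a *feasible basis* if their projections generate a cone containing the projection of $g$.

By Theorem 2.3 and Hoeffding's inequality, a given set of $3j$ unreserved columns contains a feasible basis with probability at least $1-e^{-j/6}$. Thus, with probability at least $1-2e^{-j/6}$, at least half of these sets do. A given basis lies in a fraction at most $2^{-j}$ of them. Hence, with probability tending to one, every reserved pair has at least $2^{j-1}$ feasible bases.

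Each feasible basis lifts to a basic solution of $Gz=g$ whose two reserved entries are almost surely nonzero. For at least one of the four sign changes of the two reserved columns, at least $2^{j-3}$ of these solutions have both entries positive. Sign changes of reserved columns preserve the law and the feasible bases, and they act independently on the reserved pairs. So some pair has a favorable choice of signs, except with probability at most $(3/4)^L$. The resulting vertices have $r^Ts>0$ and are singular, as in Theorem 3.2. □

## 5. EXTREMAL EXAMPLES

**Theorem 5.1.** *For all $m\le n<2m$ there is a nonempty open set of data on which*
$$|\mathcal M_0^Q|\ge2^{m-d}\lfloor m/d\rfloor^d.$$
*Hence the largest value that $|\mathcal M_0^Q|$ takes on a set of positive measure is exactly $m2^{m-1}$ for $n=m$. It has order $2^mm^d$ for fixed $d$.*

**Proof:** First let $n=m$. Take $r(x)=x$, $s_1(x)=1-x_1$ and
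$$s_j(x)=\frac{e^{-3j}x_1+e^{3j}(1-x_1)}{\cosh1}-x_j,\qquad j=2,\dots,m.$$
In the coordinates $u_1,\dots,u_m$ of $\mathcal C^m$, we have $\ell=2\cosh u_1>0$, and $\mathcal C^m\cap W$ is given by
$$\cosh u_j=\frac{\cosh(u_1-3j)}{\cosh1},\qquad j=2,\dots,m.$$
The $j$-th equation has two solutions $u_j$ if $|u_1-3j|>1$. It has the single solution $u_j=0$ if $u_1=3j\pm1$, and none otherwise. The intervals $[3j-1,3j+1]$ are disjoint and do not contain $0$. So at most one of $u_2,\dots,u_m$ vanishes, and the system has full rank.

Where none of them vanishes, $u_1$ is a local coordinate. This part of the curve contains $2^{m-1}$ nondegenerate critical points of $\ell$, all with $u_1=0$.

Where $u_j=0$, the variable $u_j$ is a local coordinate and
$$u_1=3j\pm\big(1+\tfrac12u_j^2\coth1+O(u_j^4)\big).$$
Such a point is therefore a nondegenerate critical point of $\ell$. For each $j$ there are $2\cdot2^{m-2}$ of them. The total is $m2^{m-1}$.

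For general $d$, write $m=m_1+\dots+m_d$ with $m_i\ge\lfloor m/d\rfloor$. Let $(W_i,\ell_i)$ be the preceding example with $m_i$ pairs, and take $W=\bigoplus_iW_i$ and $\ell=\sum_i\ell_i$. Since $\dim W=m+d=n+1$, a suitable basis of $W$ provides the data. The critical points of $\ell$ are the products of those of the $\ell_i$. There are $2^{m-d}\prod_im_i$ of them, all nondegenerate and with $\ell>0$.

These points persist under small perturbations of the data. Lemma 2.1(c) and Theorem 3.1 finish the proof. □

**Example 5.1.** For $n=m\ge2$, the aggregated scheme can exceed $m2^{m-1}$. Take $r_i=x_i$ and $s_i=1-x_i$. On each face of the unit cube of positive dimension, $r^Ts$ has a nondegenerate positive maximum at the center. Each center gives a singular point of $\mathcal P_\tau$ that persists under perturbation. Thus $|\mathcal M_0^P|\ge3^m-2^m$ on an open set of data.

## 6. CONCLUSIONS

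Schemes that are all generically regular can have very different numbers of singularities. For affine Gaussian data with fixed $n-m$, the componentwise smoothing is the only one of the four whose mean number of singular points is polynomial in $m$. For the aggregated smoothing and the Scholtes regularization, even the dead ends are exponentially many on average. In the generic worst case the componentwise scheme is exponential too, with exactly $m2^{m-1}$ turning points when $n=m$.

Several questions remain open. Theorems 4.1–4.3 concern means, which rare instances may dominate, and they do not condition on feasibility of (1.1). Theorem 4.4 describes typical instances, but the singular points it produces need not be dead ends. For $n>m$, the worst case is determined only up to a factor depending on $n-m$. We have not counted the dead ends of $\mathcal R_\tau^{LF}$, nor the singularities of Types 2 and 3 of [9], which depend on the objective function.

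## A. PROOF OF THEOREM 4.1

If $k=0$, then $W=\mathbb R^{2m}$. The form $g^Ty$ has a critical point on $\mathcal C^m$ exactly when $g_{i1}g_{i2}>0$ for all $i$, and this point is unique. So $\mathbb E|\mathcal M_0^Q|=2^{-m-1}$, which satisfies (a). From now on, $k\ge1$.

Let $X$ be a product of $m$ curves, each equal to $\mathcal C$ or $\mathcal C'$, with the origin of $\mathbb R^{2m}$ removed if necessary. Let $T_X$ be the mean number of tangencies with $X$. At $y\in X$, let $T$ and $N$ be the $2m\times m$ matrices of unit tangents and unit normals of the factors. Let $\kappa_i$ be their curvatures and $p=N^Ty$. With $q_i=(2\cosh2u_i)^{1/2}$, the arc element of a factor is $q_i\,du_i$, and
$$\kappa_i=\frac2{q_i^3},\qquad p_i=\frac2{q_i}\ \text{ on }\mathcal C,\qquad p_i=\frac{2-2\cosh u_i}{q_i}\ \text{ on }\mathcal C'.$$
In both cases $p_i^2\le2$.

**Step 1: an exact formula.** Let $\xi\in\mathbb R^m$ and $\Gamma\in\mathbb R^{2m\times k}$ be independent and Gaussian. For $J\subset\{1,\dots,m\}$ with $|J|=d$, let $\Gamma_J$ be the square matrix obtained from $T^T\Gamma$ by deleting the rows in $J$. Put
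$$\eta=p^T\xi,\qquad\Delta=\sum_{|J|=d}(\det\Gamma_J)^2\prod_{i\in J}\kappa_i\xi_i,\qquad K=\frac{|\eta|}{(\eta^2+\|\Gamma^Ty\|^2)^{(k+1)/2}}.$$
We claim that
$$T_X=\tfrac12(2\pi)^{-m/2}\int_X\mathbb E\big[K|\Delta|\big]\,dy.\tag{A1}$$

By Lemma 2.1 and the symmetry $g\mapsto-g$, the number $2T_X$ is the mean number of zeros of
$$Z(y,\mu)=\big(T^T(A\mu+g),\ A^Ty\big),\qquad(y,\mu)\in X\times\mathbb R^k.$$
The zeros are almost surely nonsingular, and $Z(y,\mu)$ has a density because $y\neq0$. So Theorem 2.2 applies in arc length coordinates.

By Lemma 2.2(a), write $A\mu+g=\Lambda_\mu\zeta$ and $A=(\Gamma+\zeta\mu^T)S_\mu$. The first block of $Z$ has density $(2\pi)^{-m/2}\Lambda_\mu^{-m}$ at zero. Given that it vanishes, $\zeta=N\xi$, and the second block equals $S_\mu(\Gamma^Ty+\eta\mu)$. Given also $\xi$, its density at zero is $\Lambda_\mu$ times the density of $\Gamma^Ty$ at $-\eta\mu$. The derivative of $Z$ is
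$$\begin{pmatrix}\Lambda_\mu\operatorname{diag}(\kappa_i\xi_i)&T^T\Gamma S_\mu\\S_\mu\Gamma^TT&0\end{pmatrix}.$$
By the Schur complement and Cauchy–Binet formulas, its determinant has modulus $\Lambda_\mu^{d-2}|\Delta|$.

The total power of $\Lambda_\mu$ is $-m+1+d-2=-(k+1)$. The substitution $v=-\eta\mu$ turns $\Lambda_\mu^{-k-1}d\mu$ into $|\eta|(\eta^2+\|v\|^2)^{-(k+1)/2}dv$. Integration over $v$ removes the conditioning on $\Gamma^Ty=v$ and gives (A1).

**Step 2: averaging one minor.** Put $M_j=\int_0^\infty t^je^{-t^2/2}dt$. Then
$$M_{k+1}=kM_{k-1},\qquad M_{k-1}M_k=(k-1)!\,M_0,\qquad\int_0^{\pi/2}\sin^{k-1}\phi\,d\phi=\frac{M_0M_{k-1}}{M_k},$$
and
$$M_j\|y\|^{-j-1}=\int_0^\infty\epsilon^je^{-\epsilon^2\|y\|^2/2}\,d\epsilon.\tag{A2}$$

Let $\rho=\|\Gamma^Ty\|/\|y\|$. The squared distance from $y$ to the span of the tangents with $i\notin J$ is $\sigma_J\|y\|^2$, where
$$\sigma_J\|y\|^2=\sum_{i\in J}\|y_i\|^2+\sum_{i\notin J}p_i^2,\qquad0\le\sigma_J\le1.$$
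Choose an orthonormal basis of that span with $k-1$ vectors orthogonal to $y$. In this basis, and given $\Gamma^Ty$, the matrix $\Gamma_J$ has $k-1$ independent Gaussian rows. Its remaining row is independent of them and has mean squared norm $(1-\sigma_J)\rho^2+k\sigma_J$. The conditional mean of $(\det\Gamma_J)^2$ is $(k-1)!$ times this number. Hence, for measurable $\psi\ge0$,
$$\mathbb E\big[\psi(\rho)(\det\Gamma_J)^2\big]=\frac{M_k}{M_0}\int_0^\infty\psi(\rho)\,\rho^{k-1}e^{-\rho^2/2}\big((1-\sigma_J)\rho^2+k\sigma_J\big)\,d\rho.\tag{A3}$$

**Step 3: proof of (a).** Let $X=\mathcal C^m$, so that $T_X=\mathbb E|\mathcal M_0^Q|$ and $\|y_i\|=q_i$. For fixed $\xi$, apply (A3) with $\psi=K$. In the first summand use $K\le|\eta|(\rho\|y\|)^{-k-1}$. In the second, drop $e^{-\rho^2/2}$ and substitute $\rho\|y\|=|\eta|\tan\phi$. This gives
$$\mathbb E_\Gamma\big[K(\det\Gamma_J)^2\big]\le M_k\frac{|\eta|}{\|y\|^{k+1}}+M_{k+1}\frac{\sigma_J}{\|y\|^{k}}=\int_0^\infty\epsilon^ke^{-\epsilon^2\|y\|^2/2}\big(|\eta|+\epsilon\sigma_J\|y\|^2\big)\,d\epsilon.$$

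The weight $\prod_{i\in J}|\xi_i|$ has mean $(2/\pi)^{d/2}$. Under the normalized weighted law, the $\xi_i$ are independent and centered, with variance $2$ in $J$ and $1$ outside. So the weighted mean of $|\eta|$ is at most $1+4d+\sum_{i\notin J}p_i^2$.

Let $\mathsf K_\epsilon$ be the measure on $\mathcal C$ with density $\pi^{-1}\kappa e^{-\epsilon^2q^2/2}$ with respect to arc length. Apply the triangle inequality to $\Delta$ in (A1). By symmetry,
$$T_X\le\binom md\int_0^\infty\!\!\int\Big(1+4d+\epsilon\sum_{i\le d}q_i^2+(1+\epsilon)\sum_{i>d}p_i^2\Big)\,d\big(\mathsf K_\epsilon^{\otimes d}\otimes\mathsf L_\epsilon^{\otimes k}\big)\,d\epsilon.$$

The total curvature of $\mathcal C$ is $\pi/2$. Moreover, $q^2\ge2$, $\ \int q^{-1}du\le2$ and $\epsilon e^{-\epsilon^2q^2/2}\le1/q$. Therefore
$$\mathsf K_\epsilon(\mathcal C)\le\tfrac12,\qquad\int\epsilon q^2\,d\mathsf K_\epsilon\le\frac4\pi,\qquad\int p^2\,d\mathsf L_\epsilon\le4\epsilon e^{-\epsilon^2}.$$
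With Lemma 2.3(a), the inner integral is at most $C_12^{-d}(d+k\epsilon)e^{-k\epsilon/9}$, where $C_1$ is absolute. Integrating over $\epsilon$,
$$T_X\le C_2\,2^{-d}\binom md\frac dk\le2C_2\,2^{-d}\binom m{d-1},$$
with $C_2$ absolute. This proves (a).

**Step 4: proof of (b).** Fix $d$ and let $X$ be any of the $2^m$ products. Below, $c$ denotes positive constants depending only on $d$. Consider the pairwise disjoint sets
$$X_J=\{y\in X\mid u_i\in[1,2]\text{ for }i\in J,\quad|u_i|>2\text{ for }i\notin J,\quad\|y\|\ge m\}.$$
On $X_J$ we have $\prod_{i\in J}\kappa_i\ge c$ and $c\le\|p\|\le\sqrt{2m}$.

For fixed $\Gamma$, the polynomial $\Delta$ is multilinear and homogeneous of degree $d$ in $\xi$. If we write $\Delta=\xi_i\Delta_1+\Delta_0$ with $\Delta_0,\Delta_1$ free of $\xi_i$, then $\Pr(|\Delta|<\delta|\Delta_1|)\le\delta$. Repeat this argument for all $i\in J$, with $\delta=1/(4d+4)$. Since also $\Pr(|\eta|<\delta\|p\|)\le\delta$ and $\Pr(|\eta|>2\|p\|)\le1/4$, with probability at least $1/2$ we have
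$$|\Delta|\ge\delta^d(\det\Gamma_J)^2\prod_{i\in J}\kappa_i\qquad\text{and}\qquad\delta\|p\|\le|\eta|\le2\|p\|.$$

On this event $\eta^2/\|y\|^2\le8/m$. As $k+1\le m$, it follows that $K\ge c\,(\rho\|y\|)^{-k-1}$ whenever $\rho\in[1,2]$. The last factor in the integrand of (A3) is at least $1$ on this interval. Hence
$$\mathbb E\big[K|\Delta|\big]\ge c\,M_k\|y\|^{-k-1},\qquad y\in X_J.$$

Insert this into (A1), use (A2), and keep only $\epsilon\le1/m$. Each factor with $i\in J$ contributes at least a positive constant. To ensure $\|y\|\ge m$, restrict one factor outside $J$ to $\|y_i\|\ge m$. For $m\ge8$, Lemma 2.3(b) shows that this factor contributes at least a positive constant, and each of the remaining $k-1$ factors at least $1-7/m$. Summing over $J$, for large $m$,
$$T_X\ge c\binom md\frac1m\Big(1-\frac7m\Big)^{k-1}\ge c\,m^{d-1}.$$
The choice $X=\mathcal C^m$ gives the bound for $\mathcal Q_\tau$.

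Finally, $\tau\mathcal C$ and $\tau\mathcal C'$ are disjoint curves in the planar Lin–Fukushima set, and exactly one constraint is active on each. A tangency $(x,\tau)$ with any of the $2^m$ products is therefore a singular point of $\mathcal R^{LF}_\tau$, and different products give different points. Thus $\mathbb E|\mathcal M_0^{LF}|\ge c\,2^mm^{d-1}$. □
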